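\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,geometry,algorithmic,algorithm}
\numberwithin{algorithm}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator{\avg}{avg}

\title{Structured Sparsity via Rarely Reweighted\\ Alternating Direction Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning problems regularized by a sum of norms over $J$ overlapping groups. Qin and Goldfarb proved an $O(1/k^2)$ rate for the augmented Lagrangian subproblems of this model, with a constant that blows up as the penalty parameter $\mu$ tends to zero. We give an alternating direction method that recovers their bound up to an absolute constant and also attains the error $O(\lambda JR/k^2)$ uniformly in $\mu\ge0$. Here $\lambda$ is the regularization parameter and $R$ bounds the initial error in each group. The case $\mu=0$ is the original nonsmooth problem, which is therefore solved in $O(1/\sqrt{\epsilon})$ iterations in total. An iteration consists of one ridge-type linear solve and one thresholding step, and only $\log_2\log_2k+O(1)$ matrices are factorized. More generally, $q$ non-proportional weight matrices give the rate $k^{-2+2^{1-q}}$. We prove that in high dimension these exponents are optimal for deterministic methods based on such solves, already for the Lasso. The upper bounds extend to $l_1/l_\infty$-regularization.
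\end{abstract}

\section{Introduction}
When the features of a regression problem come in known groups, it is natural to select or discard whole groups at once. The Group Lasso \cite{yl} does this for disjoint groups. In applications such as pathway selection the groups overlap, and the penalty then has no simple proximal operator. We consider the model
\begin{equation}\label{eq:ogl}
 \min_{x\in\R^m}\ L(x)+\lambda\sum_{s\in\mathcal S}\|x_s\|,
 \qquad L(x)=\tfrac12\|Ax-b\|^2,
\end{equation}
where $\lambda>0$, the $J$ groups in $\mathcal S$ cover all features, and $\|\cdot\|$ is the Euclidean norm. Let $M=\sum_s|s|$, and let $C\in\R^{M\times m}$ be the matrix that stacks the subvectors $x_s$. For $y\in\R^M$, we write $y_s$ for the corresponding disjoint blocks and put $g(y)=\lambda\sum_s\|y_s\|$. The augmented Lagrangian for the constraint $Cx=y$, with multiplier $v$ and penalty parameter $\mu>0$, is
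\begin{equation}\label{eq:F}
 F(x,y)=f(x,y)+g(y),\qquad
 f(x,y)=L(x)-\ip{v}{Cx-y}+\frac1{2\mu}\|Cx-y\|^2 .
\end{equation}
The main result of Qin and Goldfarb \cite[Theorem 3.2]{qg} is that $k$ iterations of their algorithm FISTA-p, started at $y^0$ with step size $\mu$, give
\begin{equation}\label{eq:qg}
 F(x^k,y^k)-F(x^*,y^*)\le\frac{2\|y^0-y^*\|^2}{\mu(k+1)^2}
\end{equation}
for a minimizer $(x^*,y^*)$ of $F$. Each iteration solves a linear system whose matrix is $A^TA$ plus a diagonal matrix, and then thresholds each group. The factor $1/\mu$ is the Lipschitz constant of $\nabla_yf$. Because of it, \eqref{eq:qg} does not yield an $O(1/k^2)$ rate for \eqref{eq:ogl}. In this paper we remove the dependence on this constant while keeping the same kind of iteration.

\subsection{Related Work}
The bound \eqref{eq:qg} builds on FISTA \cite{bt} and on alternating linearization \cite{gms}. Jang et al.\ \cite{optista} improve the constant of FISTA by a factor of about two and show that this is optimal for general composite problems. Their bound is still proportional to the Lipschitz constant. For \eqref{eq:ogl} itself, smoothing \cite{nes,chen} and the alternating direction augmented Lagrangian method (ADAL) \cite{hy} need $O(1/\epsilon)$ iterations. Liu and Ye \cite{ly} and Mairal et al.\ \cite{mairal} need $O(1/\sqrt\epsilon)$ proximal steps, but each step is an optimization problem that couples the overlapping groups.

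Another family of methods changes the linear system at every iteration. Interior-point methods minimize a sum of $J$ norms in $\tilde O(\sqrt J)$ iterations \cite{xy}, where $\tilde O$ hides logarithms. Chin et al.\ \cite{cmmp} reach relative error $\varepsilon$ with $\tilde O(J^{1/3}\varepsilon^{-8/3})$ weighted least-squares solves. Ene and Vladu \cite{ev} need $\tilde O(J^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ solves for $l_1$-regression.

Three earlier methods are closest to ours in design. Bubeck et al.\ \cite{bcll} solve $l_p$-regression, $1<p<\infty$, in stages of decreasing smoothing, with one diagonal preconditioner per stage. Lin et al.\ \cite{abip} apply ADAL with a fixed matrix to log-barrier subproblems. Xiong and Freund \cite{xf} speed up a restarted primal-dual method by rescaling with a barrier Hessian on the central path. We use these ideas of staging, barrier smoothing and rescaling. To our knowledge, our rule for the weights and the resulting rates are new.

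\subsection{Our Contributions}
\begin{itemize}
\item We propose a reweighted Peaceman--Rachford method, RW-PR. Given bounds $r_s\ge\|y^0_s-y^*_s\|$, it uses $k$ solves and $\log_2\log_2k+O(1)$ factorizations to reach the error
\[
 \frac{O(1)}{k^2}\sum_{s}\min\Big\{\frac{r_s^2}{\mu},\ \lambda r_s\Big\}.
\]
Without such bounds, it recovers \eqref{eq:qg} up to an absolute constant. The result holds for every convex loss and includes $\mu=0$, that is, problem \eqref{eq:ogl} (Section \ref{sec:method}).
\item We extend the $\mu$-independent rate to the $l_1/l_\infty$ penalty (Section \ref{sec:inf}).
\item We determine the trade-off between solves and factorizations. With $q$ non-proportional weight matrices, the optimal exponent of $1/k$ is $2-2^{1-q}$. With arbitrarily many, it is $2$. In particular, the algorithms in \cite{qg} cannot match our rate on \eqref{eq:ogl} under any schedule for their scalar parameters (Section \ref{sec:lower}).
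\end{itemize}

\section{A Saddle-Point Framework}
We treat \eqref{eq:ogl} and \eqref{eq:F} together. For $\mu=0$, let $f(x,y)=L(x)$ if $Cx=y$ and $f(x,y)=+\infty$ otherwise, so that minimizing $F$ is problem \eqref{eq:ogl}. In our upper bounds, $L$ may be any closed proper convex function and $C$ any injective matrix. Group weights can thus be absorbed into $C$. We write $\|y\|_W^2=\ip{y}{Wy}$.

For $t,\alpha\ge0$, define a smoothed thresholding operator by $T_t(0,\alpha)=0$ and
\[
 T_t(d,\alpha)=\frac{d}{\|d\|}\cdot\frac{\zeta+\sqrt{\zeta^2+4t\|d\|}}{2},
 \qquad \zeta=\|d\|-\alpha-t .
\]
The operator $T_0$ is block soft-thresholding. For $t>0$, the number $r=\|T_t(d,\alpha)\|$ solves $r+\alpha r/(r+t)=\|d\|$. In both cases, if $\rho>0$, $z=T_t(d,\lambda\rho)$ and $p=(d-z)/\rho$, then
\begin{equation}\label{eq:T}
 \|p\|\le\lambda,\qquad (\|z\|+t)\,p=\lambda z .
\end{equation}

Let $B=\{u\in\R^M:\|u_s\|\le\lambda\text{ for all }s\}$, and define
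\[
 \Psi(x,u)=L(x)+\ip{u}{Cx}-\frac\mu2\|u+v\|^2 .
\]
For every $\mu\ge0$,
\begin{equation}\label{eq:sup}
 f(x,y)=\sup_{u\in\R^M}\{\Psi(x,u)-\ip uy\},
\end{equation}
and $u$ attains the supremum if $Cx-y=\mu(u+v)$. Given $x$, define $Y(x)$ by $Y(x)_s=T_0((Cx-\mu v)_s,\lambda\mu)$. There is a $u\in B$ with $Cx-Y(x)=\mu(u+v)$ and $\ip{u}{Y(x)}=g(Y(x))$. For $\mu>0$ this follows from \eqref{eq:T}, and for $\mu=0$ we take $u\in\partial g(Cx)$. Hence
\begin{equation}\label{eq:Y}
 F(x,Y(x))=\Psi(x,u)\quad\text{for some }u\in B.
\end{equation}
It therefore suffices to bound $\Psi(x,u)$ uniformly over $u\in B$.

The loss is accessed through one subroutine. Let $P$ be the diagonal matrix that equals $\rho_sI$ on block $s$, where $\rho_s\ge0$ and $\mu+\rho_s>0$. Then $\Solve(P,c)$ returns
\begin{equation}\label{eq:solve}
\begin{split}
 x&=\arg\min_{x'}\Big\{L(x')+\tfrac12\|Cx'-\mu v-c\|^2_{(\mu I+P)^{-1}}\Big\},\\
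 u&=(\mu I+P)^{-1}(Cx-\mu v-c).
\end{split}
\end{equation}
Injectivity of $C$ is used only to ensure that this minimizer exists. The $x$-steps of FISTA-p and APLM-S in \cite{qg} are the cases $P=0$ and $P=\mu I$.

\section{A Reweighted Method for Minimizing the Augmented Lagrangian}\label{sec:method}

\subsection{Peaceman--Rachford: group-wise weights (RW-PR)}
Choose integers $N,q\ge1$ and radii $R_s\ge0$ with $\mu+R_s>0$. Define
\[
 N_l=2^{l+2}N,\qquad \tau_l=2^{-l}N^{-1+2^{-l}},\qquad \theta_l=8^lN^{2-2^{1-l}} .
\]
The sequence $\tau_l$ is decreasing, $\tau_0=\theta_0=1$, and
\begin{equation}\label{eq:par}
 \theta_l=N_l\,\tau_{l-1}\theta_{l-1},\qquad \theta_l\tau_l^2=2^l .
\end{equation}
Stage $l$ of Algorithm \ref{alg:rw} performs $N_l$ Peaceman--Rachford iterations \cite{lm} with a fixed matrix $P$. We write $\avg$ for the average over the iterations $j=1,\dots,N_l$ of the current stage.

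\begin{algorithm}[ht]
\caption{RW-PR}\label{alg:rw}
\begin{algorithmic}[1]
\STATE Given $y^0$ and $v$. Set $\rho_s\gets R_s/\lambda$ and $\eta_{0,s}\gets\mu+2R_s/\lambda$ for all $s$.
\STATE $(\bar x^0,\tilde u^0)\gets\Solve(P,y^0)$, \quad $\tilde y^0\gets y^0$
\FOR{$l=1,\dots,q$}
 \STATE $\rho_s\gets\eta_{l-1,s}/\tau_{l-1}$ and $t_s\gets2R_s\tau_l^2$ for all $s$
 \STATE $c^1\gets\tilde y^{l-1}-P\tilde u^{l-1}$
 \FOR{$j=1,\dots,N_l$}
  \STATE $(x^j,u^j)\gets\Solve(P,c^j)$, \quad $d^j\gets c^j+2Pu^j$
  \STATE $z^j_s\gets T_{t_s}(d^j_s,\lambda\rho_s)$ for all $s$, \quad $c^{j+1}\gets2z^j-d^j$
 \ENDFOR
 \STATE $\bar x^l\gets\avg x^j$
 \FORALL{$s\in\mathcal S$}
  \STATE $w_s\gets t_s+\avg\|z^j_s\|$, \quad $\eta_{l,s}\gets\mu+\min\{w_s,2R_s\}/\lambda$
  \STATE $\tilde u^l_s\gets\avg(z^j_s+\mu u^j_s)/(\mu+w_s/\lambda)$
  \STATE $\tilde y^l_s\gets$ projection of $\avg z^j_s$ onto the ball with center $y^0_s$ and radius $R_s$
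 \ENDFOR
\ENDFOR
\RETURN $\hat x=\big(2\bar x^0+\sum_{l=1}^q\theta_l\bar x^l\big)\big/\big(2+\sum_{l=1}^q\theta_l\big)$ and $\hat y=Y(\hat x)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate analysis}
Fix $u\in B$ and a comparison point $(x^*,y^*)$ with $F^*:=F(x^*,y^*)<\infty$. This point need not be optimal. Let
\[
 e_s=\max\{0,\ \|y^0_s-y^*_s\|-R_s\}
\]
be the amount by which group $s$ exceeds its radius. The first lemma is the usual Peaceman--Rachford energy estimate, with its remainder terms retained.

\begin{lem}\label{lem:step}
If $(x',u')=\Solve(P,c)$, then
\begin{equation}\label{eq:basic}
 \Psi(x',u)-F^*\le\ip{u-u'}{c+Pu'-y^*}+\ip{u}{y^*}-g(y^*)-\frac\mu2\|u-u'\|^2 .
\end{equation}
Moreover, with $c^*=y^*-Pu$ and $p^j=P^{-1}(d^j-z^j)$, every inner iteration satisfies
\begin{equation}\label{eq:step}
 \Psi(x^j,u)-F^*\le\tfrac14\|c^j-c^*\|^2_{P^{-1}}-\tfrac14\|c^{j+1}-c^*\|^2_{P^{-1}}-\sum_s\Gamma^j_s,
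\end{equation}
where
\[
 \Gamma^j_s=\ip{p^j_s-u_s}{z^j_s}+\frac\mu2\|u^j_s-u_s\|^2+\lambda\|y^*_s\|-\ip{p^j_s}{y^*_s}.
\]
\end{lem}
\begin{proof} See Appendix \ref{app:step}. \end{proof}

On its own, \eqref{eq:step} leads to an $O(1/k)$ rate. The acceleration comes from the next lemma. It shows, group by group, that the remainders $\Gamma^j_s$ of one stage pay for the initial distance of the next stage in the new weights. Define
\[
 V_{l,s}=\frac{\tau_l^2}{2\eta_{l,s}}\|\tilde y^l_s-y^*_s\|^2+\frac{\eta_{l,s}}2\|\tilde u^l_s-u_s\|^2 .
\]

\begin{lem}\label{lem:key}
For every stage $l\ge1$ and every group $s$,
\[
 V_{l,s}\le\avg\Gamma^j_s+\tau_l^2\Big(4\lambda R_s+\frac{e_s^2}{\eta_{l,s}}\Big).
\]
\end{lem}
\begin{proof} See Appendix \ref{app:key}. \end{proof}

These two lemmas give our main result.

\begin{thm}\label{thm:main}
Let $\mu\ge0$ and $\delta=4^{-q}N^{-2+2^{1-q}}$. Algorithm \ref{alg:rw} makes at most $2^{q+3}N$ calls to $\Solve$, with at most $q+1$ different matrices $P$. For every comparison point $(x^*,y^*)$, its output satisfies
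\begin{equation}\label{eq:main}
 F(\hat x,\hat y)-F(x^*,y^*)\le\delta\sum_{s}\Big(9\lambda R_s+\frac{4e_s^2}{\mu+2\delta R_s/\lambda}\Big).
\end{equation}
Given a budget of $k\ge2^{q+3}$ calls, the choice $N=\lfloor k/2^{q+3}\rfloor$ gives
\begin{equation}\label{eq:delta}
 \delta\le256\,k^{-2+2^{1-q}} .
\end{equation}
For $k\ge256$, one may take $q=\lceil\log_2\log_2k\rceil+1$, and then $\delta\le512/k^2$.
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{cor}\label{cor:main}
Write $\mathcal E=F(\hat x,\hat y)-F(x^*,y^*)$.
\begin{enumerate}
\item[(i)] If $\mu>0$ and all $R_s=0$, then $\mathcal E\le4\delta\|y^0-y^*\|^2/\mu$.
\item[(ii)] Given positive numbers $r_s\ge\|y^0_s-y^*_s\|$, one can choose $R_s\in\{0,r_s\}$ so that
\[
 \mathcal E\le\delta\sum_s\min\{4r_s^2/\mu,\ 9\lambda r_s\},
\]
where the first term in the minimum is $+\infty$ if $\mu=0$.
\item[(iii)] Let $2\le p\le\infty$, and let $r>0$ be an upper bound on $\big(\frac1J\sum_s\|y^0_s-y^*_s\|^p\big)^{1/p}$, read as a maximum if $p=\infty$. If all $R_s=r\delta^{-1/p}$, then $\mathcal E\le11\lambda Jr\,\delta^{1-1/p}$ for every $\mu\ge0$.
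\end{enumerate}
\end{cor}
\begin{proof}
The summand in \eqref{eq:main} equals $4\|y^0_s-y^*_s\|^2/\mu$ if $R_s=0$, and $9\lambda r_s$ if $R_s=r_s$. This gives (i), (ii) and the case $p=\infty$ of (iii). For $p<\infty$, put $R=r\delta^{-1/p}$. Then $e_s^2\le R^{2-p}\|y^0_s-y^*_s\|^p$, so $\mathcal E\le9\lambda JR\delta+2\lambda Jr^pR^{1-p}=11\lambda Jr\,\delta^{1-1/p}$.
\end{proof}

With $\delta\le512/k^2$, part (i) is \eqref{eq:qg} up to a constant. Now let $R\ge\max_s\|y^0_s-y^*_s\|$ for a minimizer. By part (ii), an $\epsilon$-optimal solution of \eqref{eq:ogl}, or of any subproblem \eqref{eq:F}, is found with
\[
 k=O\big(1+\sqrt{\lambda JR/\epsilon}\,\big)
\]
solves. The hidden constant does not depend on $\mu$, $A$, the group sizes or the pattern of overlaps. No outer loop over $v$ is needed for \eqref{eq:ogl}.

\begin{rem}
If no bound $R$ is known, run the method for $k=256,512,\dots$ with all $R_s=\epsilon k^2/(4608\lambda J)$, and keep the best output. It is $\epsilon$-optimal once this radius reaches $\max_s\|y^0_s-y^*_s\|$. The number of solves up to that point has the same order as above, and the number of factorizations is $O(\log k\log\log k)$.
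\end{rem}

\subsection{Solving the subproblems}
For the squared-error loss, \eqref{eq:solve} is the linear system
\[
 \big(A^TA+C^T(\mu I+P)^{-1}C\big)x=A^Tb+C^T(\mu I+P)^{-1}(c+\mu v).
\]
Each row of the stacking matrix $C$ has a single nonzero entry, so the matrix added to $A^TA$ is diagonal, as in \cite{qg}. One Cholesky factorization serves a whole stage. An inner iteration then costs two triangular solves and $O(M)$ further operations, the same as an iteration of FISTA-p. For $256\le k\le65536$, the last choice of $q$ in Theorem \ref{thm:main} requires at most six factorizations.

\section{Extension to $l_1/l_\infty$-Regularization}\label{sec:inf}
Let $F_\infty(x,y)=f(x,y)+\lambda\sum_s\|y_s\|_\infty$. Since $|a-\pi|+|a+\pi|=2\max\{|a|,|\pi|\}$ for real $a$ and $\pi$, we have
\begin{equation}\label{eq:lift}
 \|y_s\|_\infty=\min_{\pi_s\in\R}\Big\{(1-|s|)\pi_s+\sum_{i\in s}\Big(\Big|\frac{y_{s,i}-\pi_s}2\Big|+\Big|\frac{y_{s,i}+\pi_s}2\Big|\Big)\Big\},
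\end{equation}
and the minimum is attained at $\pi_s=\|y_s\|_\infty$. Minimizing $F_\infty$ is thus a problem of the previous type in the variables $(x,y,\pi)$, with penalty parameter zero. Its loss is $f(x,y)+\lambda\sum_s(1-|s|)\pi_s$, and its blocks are the $2M$ scalars $(y_{s,i}\pm\pi_s)/2$.

\begin{cor}
Let $\mu\ge0$, $R>0$ and $\|y^0-y^*\|_\infty\le R$. Apply Algorithm \ref{alg:rw} to this reformulation, starting from the blocks given by $y^0$ and $\pi^0_s=\|y^0_s\|_\infty$, with all radii equal to $R$. The averaged point $(\hat x,\hat y,\hat\pi)$ satisfies
\[
 F_\infty(\hat x,\hat y)-F_\infty(x^*,y^*)\le18\lambda MR\,\delta .
\]
\end{cor}
\begin{proof}
The blocks determine $(y,\pi)$, and $f$ contains either a quadratic penalty on $Cx-y$ or the constraint $Cx=y$. Hence the objective in \eqref{eq:solve} is strongly convex on its domain and has a minimizer. With $\pi^*_s=\|y^*_s\|_\infty$, every block of the comparison point is within $R$ of its starting value. The claim follows from \eqref{eq:main} and \eqref{eq:lift}.
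\end{proof}
Here the linear systems also involve the variables $y$ and $\pi$. They still change only once per stage.

\section{Lower Bounds}\label{sec:lower}

\subsection{Solves versus factorizations}
We consider the Lasso objective $\Phi(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1$ on $\R^J$, which is the case $C=I$, $\mu=0$ with singleton groups. A \emph{method with $k$ queries} is a deterministic procedure that knows $J$, $\lambda$ and $R$ and accesses the loss only as follows. In query $j$ it chooses a vector $c^j$ and a positive diagonal matrix $W_j$, using all earlier answers. It receives
\[
 x^j=\arg\min_x\Big\{L(x)+\tfrac12\|x-c^j\|^2_{W_j^{-1}}\Big\},
\]
together with the values and gradients of $L$ at $c^j$ and $x^j$. After $k\ge1$ queries it outputs an arbitrary point $\hat x$.

\begin{thm}\label{thm:lower}
Let $\lambda,R>0$, and consider any method with $k$ queries.
\begin{enumerate}
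\item[(a)] Let $\Lambda=16(k+1)$ and $J\ge\Lambda^4$. There is a Lasso instance with a minimizer $x^*$ that has at most $J/\Lambda^2$ nonzero entries, such that $\|x^*\|_\infty\le R$ and
\[
 \Phi(\hat x)-\Phi(x^*)\ge\frac{\lambda JR}{16}\,\Lambda^{-2}.
\]
\item[(b)] Suppose that the method never uses more than $q$ pairwise non-proportional matrices $W_j$ in a run. Let $\Lambda=16q(k+1)$ and $J\ge\Lambda^4$. There is a Lasso instance with a minimizer $x^*$ such that $\|x^*\|_\infty\le R$ and
\[
 \Phi(\hat x)-\Phi(x^*)\ge\frac{\lambda JR}{16}\,\Lambda^{-2+2^{1-q}}.
\]
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\subsection{Comments on Results}
Take $y^0=0$. The instance in part (a) satisfies the hypothesis of Corollary \ref{cor:main}(iii) with $r=R\Lambda^{-2/p}$. Hence the rate $\lambda Jr/k^{2-2/p}$ is optimal up to an absolute constant for every $p\in[2,\infty]$. In particular, an $l_2$ bound on the initial error is not enough for a $\mu$-independent $O(1/k^2)$ rate of this form.

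When all radii are equal, the first two matrices in Algorithm \ref{alg:rw} are multiples of the identity, so part (b) applies to it with the same $q$. The exponents $1,\frac32,\frac74,\dots$ in \eqref{eq:delta} are therefore optimal. Moreover, a guarantee of $O(\lambda JR/k^2)$ for all $J$ forces $k^{2^{1-q}}=O(q^2)$, and thus $q\ge(1-o(1))\log_2\log_2k$. Similar exponents arise in batched bandit problems \cite{prcs}.

On the Lasso, the methods ADAL, APLM-S, FISTA-p and FISTA in \cite{qg} all have $q=1$, however $\mu$, $v$ and the scalar step sizes are updated from the answers. Their worst-case error is thus $\Omega(\lambda JR/k)$. The separation persists for small $\mu>0$. Indeed, for $v=0$ we have $F(\hat x,\hat y)\ge\Phi(\hat x)-\mu\lambda^2J/2$, while the comparison point $(x^*,x^*)$ has $F(x^*,x^*)=\Phi(x^*)$.

The results have limitations. Our absolute constants are much larger than the one in \eqref{eq:qg}, so the gain on a subproblem appears when $\mu\lambda\sum_sr_s$ is small compared with $\|y^0-y^*\|^2$. The bounds in \cite{xy,cmmp,ev}, which use a new matrix at every step, can be better when very high accuracy is needed or when a few groups dominate the solution. Theorem \ref{thm:lower} covers neither randomized methods nor small $J$.

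\section{Conclusion}
We have shown that the $O(1/k^2)$ rate of Qin and Goldfarb does not require a Lipschitz continuous gradient, provided that the initial error is measured group by group. The rate then holds for the overlapping Group Lasso problem itself, using ridge-type solves and thresholding steps only. In high dimension, about $\log_2\log_2k$ weight matrices are necessary and sufficient for a deterministic method to attain it, and further reweighting does not improve the exponent. We have not tested the method numerically.

\appendix
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Put $y'=c+Pu'$. By \eqref{eq:solve}, $-C^Tu'\in\partial L(x')$, so $x'$ minimizes $\Psi(\cdot,u')$. Together with \eqref{eq:sup}, this gives
\[
 \Psi(x',u')\le\Psi(x^*,u')\le F^*+\ip{u'}{y^*}-g(y^*).
\]
The gradient of the quadratic $\Psi(x',\cdot)$ at $u'$ is $Cx'-\mu(u'+v)=y'$. Hence
\[
 \Psi(x',u)=\Psi(x',u')+\ip{u-u'}{y'}-\frac\mu2\|u-u'\|^2 .
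\]
Combining the two displays proves \eqref{eq:basic}.

For an inner iteration, put $y^j=c^j+Pu^j$ and $d^*=y^*+Pu$. Then
\[
 c^j=y^j-Pu^j,\qquad d^j=y^j+Pu^j=z^j+Pp^j,\qquad c^{j+1}=z^j-Pp^j .
\]
Expanding squares, we get
\begin{align*}
 \|d^j-d^*\|^2_{P^{-1}}-\|c^j-c^*\|^2_{P^{-1}}&=4\ip{u^j-u}{y^j-y^*},\\
 \|d^j-d^*\|^2_{P^{-1}}-\|c^{j+1}-c^*\|^2_{P^{-1}}&=4\ip{p^j-u}{z^j-y^*}.
\end{align*}
Therefore
\[
 \ip{u-u^j}{y^j-y^*}=\tfrac14\|c^j-c^*\|^2_{P^{-1}}-\tfrac14\|c^{j+1}-c^*\|^2_{P^{-1}}-\ip{p^j-u}{z^j-y^*}.
\]
Substituting this into \eqref{eq:basic} cancels the term $\ip{u}{y^*}$ and gives \eqref{eq:step}. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
We drop the indices $l$ and $s$, so that all vectors belong to one block and $t=2R\tau^2$. Let $\omega_j=\|z^j\|+t$, so that $w=\avg\omega_j$. By \eqref{eq:T},
\begin{equation}\label{eq:central}
 z^j=\frac{\omega_j}{\lambda}p^j,\qquad\|p^j\|\le\lambda,\qquad\omega_j(\lambda-\|p^j\|)=\lambda t .
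\end{equation}

\emph{The dual term.} Since $\|u\|\le\lambda$ and $\omega_j(\lambda^2-\|p^j\|^2)\le2\lambda^2t$,
\[
 \ip{p^j-u}{z^j}=\frac{\omega_j}{2\lambda}\big(\|p^j-u\|^2+\|p^j\|^2-\|u\|^2\big)
 \ge\frac{\omega_j}{2\lambda}\|p^j-u\|^2-\lambda t .
\]
By \eqref{eq:central}, $\tilde u$ is the weighted mean of the points $p^j$, with weights $\omega_j/\lambda$, and the points $u^j$, with weights $\mu$. Jensen's inequality and $0<\eta\le\mu+w/\lambda$ give
\begin{equation}\label{eq:dual}
 \frac\eta2\|\tilde u-u\|^2\le\avg\Big(\ip{p^j-u}{z^j}+\frac\mu2\|u^j-u\|^2\Big)+\lambda t .
\end{equation}

\emph{The primal term.} Let $y'$ be the projection of $y^*$ onto the ball with center $y^0$ and radius $R$. Then $\|y'-y^*\|=e$. We claim that
\begin{equation}\label{eq:primal}
 \frac{\tau^2}{\eta}\|\tilde y-y'\|^2\le\avg\big(\lambda\|y^*\|-\ip{p^j}{y^*}\big)+\lambda t .
\end{equation}
If $R=0$, the left-hand side is zero and the right-hand side is nonnegative. Suppose that $R>0$, so that $w\ge t>0$. Both $\tilde y$ and $y'$ lie in the ball, and projection is nonexpansive. Thus
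\[
 \|\tilde y-y'\|\le2R,\qquad\|\tilde y-y'\|\le\|\avg z^j-y^*\|\le w+\|y^*\| .
\]
We use the product of these bounds if $w\le2R$, and the square of the first if $w>2R$. In both cases,
\[
 \frac{\tau^2}{\eta}\|\tilde y-y'\|^2\le\frac{\lambda\tau^2\|\tilde y-y'\|^2}{\min\{w,2R\}}
 \le2\lambda R\tau^2\Big(1+\frac{\|y^*\|}{w}\Big)=\lambda t+\frac{\lambda t}{w}\|y^*\| .
\]
On the other hand, \eqref{eq:central} and the convexity of $\omega\mapsto1/\omega$ give
\[
 \avg\big(\lambda\|y^*\|-\ip{p^j}{y^*}\big)\ge\|y^*\|\avg\frac{\lambda t}{\omega_j}\ge\frac{\lambda t}{w}\|y^*\| .
\]
This proves \eqref{eq:primal}. The lemma follows by adding \eqref{eq:dual} and \eqref{eq:primal}, because $\frac12\|\tilde y-y^*\|^2\le\|\tilde y-y'\|^2+e^2$ and $2\lambda t=4\lambda R\tau^2$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $u\in B$, and let $V_l=\sum_sV_{l,s}\ge0$.

\emph{The first solve.} We apply \eqref{eq:basic} with $c=y^0$ and $\rho_s=R_s/\lambda$, and drop the term $\ip u{y^*}-g(y^*)\le0$. Since $\eta_{0,s}=\mu+2\rho_s$,
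\begin{align*}
 \Psi(\bar x^0,u)-F^*
 &\le\sum_s\Big(\ip{u_s-\tilde u^0_s}{y^0_s-y^*_s+\rho_su_s}-\frac{\eta_{0,s}}2\|u_s-\tilde u^0_s\|^2\Big)\\
 &\le\sum_s\Big(\frac{(2R_s+e_s)^2}{\eta_{0,s}}-\frac{\eta_{0,s}}4\|u_s-\tilde u^0_s\|^2\Big).
\end{align*}
The second step uses Young's inequality and $\|y^0_s-y^*_s+\rho_su_s\|\le2R_s+e_s$. We have $2(2R_s+e_s)^2+\frac12(R_s+e_s)^2\le17R_s^2+5e_s^2$ and $R_s^2/\eta_{0,s}\le\lambda R_s/2$. Hence
\begin{equation}\label{eq:init}
 2\big(\Psi(\bar x^0,u)-F^*\big)+V_0\le\sum_s\Big(\frac{17}2\lambda R_s+\frac{5e_s^2}{\eta_{0,s}}\Big).
\end{equation}

\emph{Stage $l\ge1$.} Since $\rho_s=\eta_{l-1,s}/\tau_{l-1}$,
\[
 \tfrac14\|c^1-c^*\|^2_{P^{-1}}\le\tfrac12\|\tilde y^{l-1}-y^*\|^2_{P^{-1}}+\tfrac12\|\tilde u^{l-1}-u\|^2_P=\frac{V_{l-1}}{\tau_{l-1}} .
\]
Averaging \eqref{eq:step} and using the convexity of $\Psi(\cdot,u)$, we obtain
\[
 \Psi(\bar x^l,u)-F^*\le\frac{V_{l-1}}{N_l\tau_{l-1}}-\sum_s\avg\Gamma^j_s .
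\]
We multiply by $\theta_l$ and apply Lemma \ref{lem:key} and \eqref{eq:par}:
\begin{equation}\label{eq:stage}
 \theta_l\big(\Psi(\bar x^l,u)-F^*\big)\le\theta_{l-1}V_{l-1}-\theta_lV_l+2^l\sum_s\Big(4\lambda R_s+\frac{e_s^2}{\eta_{l,s}}\Big).
\end{equation}

\emph{Summation.} Note that $\delta=\tau_q^2=2^q/\theta_q$. In stage $l$ we have $\min\{w_s,2R_s\}\ge2R_s\tau_l^2$. Thus $\eta_{l,s}\ge\mu+2\delta R_s/\lambda$ for $0\le l\le q$. When we add \eqref{eq:init} and \eqref{eq:stage} for $l=1,\dots,q$, the terms $\theta_lV_l$ telescope. The remaining coefficients satisfy
\[
 \tfrac{17}2+4(2^{q+1}-2)\le9\cdot2^q,\qquad5+(2^{q+1}-2)\le4\cdot2^q .
\]
By convexity,
\[
 \Big(2+\sum_{l=1}^q\theta_l\Big)\big(\Psi(\hat x,u)-F^*\big)\le2^q\sum_s\Big(9\lambda R_s+\frac{4e_s^2}{\mu+2\delta R_s/\lambda}\Big).
\]
The first factor on the left is at least $\theta_q$, and the right-hand side is nonnegative. As $u\in B$ was arbitrary, \eqref{eq:main} follows from \eqref{eq:Y}.

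\emph{Counting.} The number of calls is $1+8N(2^q-1)\le2^{q+3}N$. If $N=\lfloor k/2^{q+3}\rfloor\ge1$, then $k/16\le2^qN$ and $N\le k$, which gives \eqref{eq:delta}. Finally, let $k\ge256$ and $q=\lceil\log_2\log_2k\rceil+1$. Then $2^{q+3}\le32\log_2k\le k$ and $k^{2^{1-q}}\le k^{1/\log_2k}=2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We build a chain-structured quadratic loss while answering the queries, following the resisting-oracle approach of Nemirovski and Yudin \cite{ny}. The auxiliary notation in this appendix is local to it. We use the following standard fact.

\begin{lem}\label{lem:cube}
Given a set of $2\sigma$ coordinates and at most $\sigma$ vectors, there is a vector supported on that set and orthogonal to the given vectors, with all entries in $[-1,1]$ and at least $\sigma$ entries equal to $\pm1$.
\end{lem}
\begin{proof}
Intersect the cube $[-1,1]^{2\sigma}$ with the orthogonality constraints, and take a vertex of this nonempty polytope. It has $2\sigma$ linearly independent active constraints, and at least $\sigma$ of them come from the cube.
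\end{proof}

\emph{Rounds and parameters.} By scaling $x$ and $\Phi$, we may assume that $\lambda=1$ and $R=2$. We regard the output as one more query, with $c^{k+1}=\hat x$ and $W_{k+1}=W_k$, and divide the queries into rounds. In case (a), each query is a round, and we put $Q=k+1$ and $H=1$. In case (b), a round begins whenever $W_j$ is not a multiple of an earlier matrix, and we put $Q=q$ and $H=k+1$.

In both cases $\Lambda=16QH$, and there are at most $Q$ rounds of at most $H$ queries each. When the first query of a round is announced, we know a list of at most $Q$ matrices such that every query in the round uses a positive multiple of one of them.

Let $\xi_0=J/(8QH)$. For $l\ge1$, let $\xi_l=\xi_0\Lambda^{-2}$ in case (a) and $\xi_l=\xi_0\Lambda^{-2+2^{2-l}}$ in case (b). This sequence is nonincreasing, and $\xi_{l+1}=\sqrt{\xi_0\xi_l}/\Lambda$ for $l\ge1$. Put
\[
 \sigma_l=\lfloor\xi_l\rfloor,\qquad\beta_l=2H\sigma_l,\qquad G=2QH\xi_{Q+1},\qquad\gamma=2(k+1)J^2/G .
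\]
In both cases the claimed lower bound equals $G/2$. Since $\xi_l\ge2J/\Lambda^3\ge2\Lambda$, we have $\sigma_l\ge\max\{\xi_l/2,\,2k+3\}$. For $1\le l\le Q$,
\begin{equation}\label{eq:budget}
 G+\sum_{l<l'\le Q}\beta_{l'}\le4QH\xi_{l+1}=\tfrac14\sqrt{\xi_0\xi_l}\le\tfrac12\sqrt{\sigma_0\sigma_l}.
\end{equation}

\emph{The links.} We construct a sequence of triples $(z_i,p_i,p_i')$ of vectors in $\R^J$, called links. Each round has one opening link, followed by one link per query. A coordinate is \emph{fresh} if it has not yet been assigned to a link. When query $j$ is announced, let $\mathcal H_j=\{c^1,\dots,c^j,x^1,\dots,x^{j-1}\}$. This set has at most $2k+1$ elements.

Suppose that query $j$ opens round $l$. For each listed matrix, mark the $2H\sigma_0$ fresh coordinates with the largest diagonal entries. The marks last for this round only. Assign $2\beta_l$ fresh unmarked coordinates to the opening link. Lemma \ref{lem:cube} gives a vector $\chi_l\perp\mathcal H_j$ supported on them, with $\|\chi_l\|_\infty=1$, and a set $I_l$ of exactly $\beta_l$ coordinates on which its entries are $\pm1$. The opening link is
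\[
 z_i=\chi_l\text{ on }I_l\text{ and }0\text{ elsewhere},\qquad p_i=p_i'=\chi_l/\beta_l .
\]

For each query $j$ of round $l$, including the first, write $W=W_j$. Choose $2\sigma_l$ coordinates of $I_l$ not chosen for an earlier query. Lemma \ref{lem:cube} gives a vector $\psi$ supported on them, with $\|\psi\|_\infty=1$ and at least $\sigma_l$ entries $\pm1$, such that
\[
 \psi\perp\chi_l,\qquad W^{-1}\psi\perp\chi_l,\qquad W^{-1}\psi\perp\mathcal H_j .
\]
Next, assign to this link $2\sigma_0$ fresh coordinates among those marked for $W$. Apply Lemma \ref{lem:cube} to them and to $\mathcal H_j$, and rescale the result to a vector $\phi_i$ with $\|\phi_i\|_W\|\psi\|_{W^{-1}}=1$. The link of query $j$ is
\[
 z_i=\psi,\qquad p_i=\frac{W^{-1}\psi}{\|\psi\|^2_{W^{-1}}}+\phi_i,\qquad
 p_i'=\frac{W^{-1}\psi}{\|\psi\|^2_{W^{-1}}}-\phi_i .
\]

These choices are always possible. The opening links take at most $4QH\xi_0=J/2$ coordinates in total, the query links take at most $J/4$ further coordinates, and at most $J/4$ coordinates are marked at any time. Within a round, $I_l$ and each marked set are large enough for $H$ queries.

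Let $\omega$ be the largest diagonal entry of $W$ on $I_l$. By the marking rule, the entries of $W$ on the support of $\phi_i$ are at least $\omega$. Hence $\|\psi\|^2_{W^{-1}}\ge\sigma_l/\omega$ and $\|\phi_i\|^2_W\ge\omega\sigma_0\|\phi_i\|^2_\infty$, so
\begin{equation}\label{eq:phi}
 \|\phi_i\|_\infty\le(\sigma_0\sigma_l)^{-1/2}.
\end{equation}
Two different links have disjoint supports unless one is a query link and the other opens its round. For such a pair we use the two conditions on $\psi$ that involve $\chi_l$. It follows that
\begin{equation}\label{eq:biorth}
 \ip{p_i}{z_{i'}}=\ip{p_i'}{z_{i'}}=\begin{cases}1,&i=i',\\0,&i\ne i'.\end{cases}
\end{equation}

\emph{The loss and the answers.} Let $n\le2(k+1)$ be the final number of links. Define
\[
 r_1(x)=\ip{p_1}x-1,\qquad r_i(x)=\ip{p_i-p'_{i-1}}{x}\ \ (i\ge2),\qquad
 L_i(x)=\frac\gamma2\sum_{i'\le i}r_{i'}(x)^2 .
\]
Our instance is the squared-error loss $L=L_n$. If link $i$ belongs to query $j$, we answer that query using $L_i$, which is known at that time.

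We check that this answer is also correct for $L$. We have $x^j=c^j-W_j\nabla L_i(x^j)$, and the gradient is a linear combination of $p_1,\dots,p_i,p'_1,\dots,p'_{i-1}$. The vector $W_jp'_i$ is orthogonal to all of these. For $p_i$ this follows from the normalization of $\phi_i$, for the opening link of the round from $\psi\perp\chi_l$, and for the other links from disjointness of supports. Since $p_i'\perp c^j$, we also get $p_i'\perp x^j$. For $i'>i$, the vectors $p_{i'}$ and $p'_{i'}$ are orthogonal to $c^j$ and $x^j$ by construction. Thus every $r_{i'}$ with $i'>i$ vanishes at $c^j$ and $x^j$. So $L$ and $L_i$ have the same values and gradients at these two points, and $x^j$ is also the minimizer defined by $L$.

\emph{Two dual vectors.} For $\tau\in\{0,G\}$ and $1\le i\le n+1$, let $\nu_i(\tau)$ be $\tau$ plus the sum of $\beta_l$ over the rounds whose opening link has index at least $i$. Then $0\le\nu_i(\tau)\le J$ and $\nu_{n+1}(\tau)=\tau$. Define
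\[
 h(\tau)=\sum_{i=1}^n\big(\nu_i(\tau)p_i-\nu_{i+1}(\tau)p'_i\big)
 =\sum_l\chi_l+\sum_{\text{query links }i}2\nu_i(\tau)\phi_i .
\]
The terms on the right have disjoint supports, so \eqref{eq:budget} and \eqref{eq:phi} give $\|h(\tau)\|_\infty\le1$. Rearranging the first sum, we find that for all $x$,
\begin{equation}\label{eq:h}
 \ip{h(\tau)}x=\nu_1(\tau)+\sum_{i=1}^n\nu_i(\tau)r_i(x)-\tau\ip{p'_n}x .
\end{equation}

\emph{A minimizer.} Let $\alpha_i=1-\gamma^{-1}\sum_{i'\le i}\nu_{i'}(0)$ and $x^*=\sum_i\alpha_iz_i$. Since $G\le J$, the choice of $\gamma$ gives $1\ge\alpha_1\ge\dots\ge\alpha_n\ge0$. Each opening link precedes the query links of its round. Hence every nonzero entry of $x^*$ lies in some $I_l$, has the sign of the corresponding entry of $\chi_l$, and has magnitude at most $2$. Therefore $h(0)\in\partial\|x^*\|_1$.

By \eqref{eq:biorth}, $r_i(x^*)=-\nu_i(0)/\gamma$, so \eqref{eq:h} gives $\nabla L(x^*)=-h(0)$. Thus $x^*$ minimizes $\Phi$, and $\|x^*\|_\infty\le R$. In case (a), it has at most $2QH\xi_1\le J/\Lambda^2$ nonzero entries.

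\emph{The gap.} The point $z=\sum_iz_i$ has the same sign property and satisfies $L(z)=0$. Hence $\Phi(x^*)\le\|z\|_1=\ip{h(0)}z=\nu_1(0)$. On the other hand, $p_n'$ is orthogonal to $c^{k+1}=\hat x$. By \eqref{eq:h},
\begin{align*}
 \Phi(\hat x)\ge L(\hat x)+\ip{h(G)}{\hat x}
 &=\nu_1(0)+G+\sum_{i=1}^n\Big(\frac\gamma2r_i(\hat x)^2+\nu_i(G)r_i(\hat x)\Big)\\
 &\ge\nu_1(0)+G-\frac{nJ^2}{2\gamma}\ \ge\ \Phi(x^*)+\frac G2 .
\end{align*}
This proves both parts of the theorem. \qed

\end{document}
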